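# Barrier heights and the time complexity of noisy gradient ascent in limited-range coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how agents with unit sensing radius can escape the local maxima of a multi-center function on a convex domain of diameter $L\ge1$ in $\mathbb R^d$, $d\ge2$. For bounded density and performance functions and any number of agents, a global maximum can be reached from any configuration at a temporary loss $O(L^{d-1})$, and this order is attained. If the domain has volume of order $L^d$ and contains $O(L^d)$ agents, the spatially-distributed gradient law with suitable constant noise comes within $\epsilon L^d$ of the global maximum in time $L^2\exp(O(\epsilon^{-d}\log\frac1\epsilon))$, with high probability and from every initial configuration. Two examples show that no constant noise level improves the order of the exponent, and that the factor $L^2$ is necessary for bounded noise.

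## Introduction

A network of mobile sensors must often decide where to go from nearby information alone. Cortés, Martínez and Bullo [1] showed that the gradient of a limited-range coverage objective can be computed over a sparse proximity graph, and that gradient ascent leads to critical points. They stressed scalability, and proposed deterministic annealing as a way past local maxima. This raises two quantitative questions. How much coverage must be given up to leave a local maximum? How long does a local rule need to approach the global one?

Later work gave time bounds for deployment on a line [2], a distributed deterministic annealing scheme [3], and noisy learning rules that are asymptotically optimal on discrete domains [4, 5]. Centralized seeding and greedy placement give logarithmic and constant approximation factors [6, 7], and centralized local search is an approximation scheme for discrete planar coverage [8]. Classical annealing theory [9] expresses low-temperature relaxation through the depth of the local optima of a fixed function. Estimates uniform in the number of particles are known for convex mean-field energies [10], a class that excludes the strong short-range interactions considered here.

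We answer the first question, and the second for gradient ascent with constant noise. Lengths are measured in sensing radii, $L$ is the diameter of the convex domain, and $d\ge2$.

1. Local maxima have depth $O(L^{d-1})$, for any number of agents and any bounded density and performance functions. This order is attained (Theorem 2.2 and Proposition 2.3).
2. Suppose the domain has volume of order $L^d$ and contains $O(L^d)$ agents. With noise of order $\epsilon/\log(1/\epsilon)$, the law of [1] comes within $\epsilon L^d$ of the global maximum in time $\tau L^2$, from any configuration, with $\tau$ independent of the size of the network (Theorem 3.1).
3. In this class of problems the best possible $\tau$ satisfies
$$\log\tau(\epsilon)=\Theta\big(\epsilon^{-d}\log(1/\epsilon)\big),$$
even if the constant noise level is tuned to the problem (Corollary 4.2). A separate example shows that the factor $L^2$ is needed for bounded noise (Proposition 4.3).

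Several ideas in the proofs are borrowed. That small entropy production forces local equilibrium is central to [12], and [11] uses it to extract guarantees from chains that mix slowly. Logarithmic Sobolev inequalities are applied one particle at a time in [10]. We also use grid decompositions [13], balanced exchanges [8], path counting [14] and hypercontractivity [17, 18]. Barriers of surface order are familiar for lattice spins [15], and our main example adapts the even–odd bottleneck of the hard-core model [16]. The main new step is to carry out exchanges that conserve the number of agents, at surface-order cost, and to turn them into a functional inequality.

Section 1 fixes notation and Section 2 studies the objective function. Section 3 analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 lists open questions. Two analytic lemmas are proved in the appendices.

## 1. Preliminaries

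### 1.1. Multi-center functions

Let $d\ge2$, and let $Q\subset\mathbb R^d$ be compact and convex, with non-empty interior and diameter $L\ge1$. Write $U$ for the uniform probability on $Q$ and $\omega$ for the volume of the unit ball.

A *density* is a measurable $\phi:Q\to[0,1/\omega]$. A *performance function* is a non-increasing $f:[0,\infty)\to[0,1]$ vanishing on $(1,\infty)$. The numerical bounds only fix units. For a finite collection $P$ of points of $Q$, the *multi-center function* is
$$\mathcal H(P)=\int_Q f(\operatorname{dist}(q,P))\,\phi(q)\,dq,\qquad \mathcal H(\emptyset)=0 .$$
Set $\mathcal H^*=\max_{Q^n}\mathcal H$. The *area problem* is the case $f=1_{[0,1]}$. We have
$$0\le \mathcal H(P\cup x)-\mathcal H(P)\le1,\qquad |\mathcal H(P\cup x)-\mathcal H(P\cup y)|\le d\,\|x-y\|. \tag{1}$$
The second bound holds because $f(\|\cdot\|)$ is an average of indicators of balls $B$ of radius at most one, and $|B\triangle(B+z)|\le d\omega\|z\|$.

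A problem $(Q,\phi,f,n)$ is *$\theta$-regular*, for $\theta\ge1$, if $|Q|\ge L^d/\theta$ and $n\le\theta L^d$. Constants $c,C>0$, and those implied by $\asymp$, depend only on $d$, and on $\theta$ when regularity is assumed.

### 1.2. Exchanges and cells

An *item* for $P$ is either an agent of $P$, with charge $-1$, or a point of $Q$, with charge $+1$. For a set $J$ of items, $P^J$ is obtained by deleting the agents in $J$ and inserting the points in $J$. We call $J$ *neutral* if its total charge is zero.

Let $J^+$ be the set of points within distance one of an item of $J$. Executing $J$ changes the integrand of $\mathcal H$ only on $J^+$. Hence $|\mathcal H(P^J)-\mathcal H(P)|\le C|J^+|$ and, for disjoint $I$ and $J$,
$$|\mathcal H(P^{I\cup J})-\mathcal H(P^I)-\mathcal H(P^J)+\mathcal H(P)|\le C\,|I^+\cap J^+|. \tag{2}$$

For $0<\rho\le L$, the *cells of scale $\rho$* are the Voronoi cells in $Q$ of a maximal $\rho$-separated subset of $Q$, whose points we call *centers*. Boundaries are assigned so that the cells are disjoint. A cell lies within distance $\rho$ of its center. Up to null sets it is convex and contains a copy of $Q$ scaled by $\rho/2L$, so its $U$-measure is at least $(\rho/2L)^d$.

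### 1.3. Relative entropy

Write $\mathrm{KL}(\nu|\pi)$ for relative entropy. For a law $\nu$ on $Q^n$, let $\nu_i$ be the conditional law of $p_i$ given the other agents. Besides the chain rule, we use three standard facts [19]:
$$\mathbb E_\nu F\le \mathrm{KL}(\nu|\pi)+\log\mathbb E_\pi e^F, \tag{3}$$
$$\mathrm{KL}(\nu|\pi)\le\sum_i\mathbb E_\nu \mathrm{KL}(\nu_i|\pi_i)\quad\text{if $\pi$ is a product measure}, \tag{4}$$
$$\mathrm{KL}(\nu|\pi)\le4e^{\beta}\rho^2\int\big\|\nabla\sqrt{d\nu/d\pi}\big\|^2d\pi . \tag{5}$$
In (5), $\pi$ lives on a convex set of diameter at most $\rho$, and its log-density has oscillation at most $\beta$. It follows from the Bakry–Émery criterion for a Gaussian of variance $\rho^2$ restricted to that set, and the Holley–Stroock perturbation lemma.

## 2. Local maxima in limited-range locational optimization

### 2.1. The depth of a local maximum

**Lemma 2.1.** *Let $\lambda\ge1$, and let $J$ be a neutral set of items lying in the union of two axis-parallel cubes of side $\lambda$. Then $J$ can be executed by relocating its agents to its points, one at a time, so that every intermediate value of $\mathcal H$ is at least*
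$$\min\{\mathcal H(P),\mathcal H(P^J)\}-C\lambda^{d-1}.$$

*Proof.* Suppose $J$ lies in $R_1\times\dots\times R_d$, where each $R_s$ is a finite union of compact intervals whose unit neighborhood has measure at most $a$.

Fix a coordinate $s$. Slide a window $[x,x']$ containing half the measure of $R_s$ from left to right. Let items enter and leave one at a time at its endpoints, so that the first and last contents of the window are complementary in $J$. These contents have opposite charges, and the charge changes by unit steps. Some content $J_1$ is therefore neutral, and so is $J_2=J\setminus J_1$.

Points of $J_1^+\cap J_2^+$ have $s$th coordinate within distance one of $x$ or $x'$. By (2),
$$\max\{\mathcal H(P^{J_1}),\mathcal H(P^{J_2})\}\ge\min\{\mathcal H(P),\mathcal H(P^J)\}-Ca^{d-1}.$$
Execute the better half first and the other second, treating each recursively. In the two subproblems $R_s$ is replaced by $R_s\cap[x,x']$ or $R_s\setminus(x,x')$. Its measure is halved, and it gains at most one interval.

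Initially each $R_s$ is a union of two intervals of length $\lambda$. Split each coordinate once per round. In round $j\ge0$ we may take $a=a_j=2^{1-j}\lambda+2(j+3)$. Stop at $j_*=\lceil\log_2\lambda\rceil$ and execute each remaining set in any order, at a loss of at most $Ca_{j_*}^d$. Since $d\ge2$, the loss along any branch of the recursion is at most
$$C\sum_{j\le j_*}a_j^{d-1}+Ca_{j_*}^d\le C\lambda^{d-1}.\qquad\square$$

**Theorem 2.2.** *Any $P,P'\in Q^n$ are joined by a continuous path on which*
$$\mathcal H\ge\min\{\mathcal H(P),\mathcal H(P')\}-CL^{d-1},$$
*where $C$ depends only on $d$.*

*Proof.* Apply Lemma 2.1, with $\lambda=L$, to the agents of $P$ and the points of $P'$. Perform each relocation along a segment, which by (1) costs at most one more unit. We arrive at a permutation of $P'$. Correct the labels by transpositions, each of which temporarily costs at most two units. $\square$

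### 2.2. A deep local maximum

**Proposition 2.3.** *There is $\theta_0=\theta_0(d)$ with the following property. For every large even $k$ there exist a $\theta_0$-regular area problem on a cube, with $L\asymp k$ and $n\asymp k^d$, numbers $\mathcal H_0$ and $\Delta\asymp k^{d-1}$, an open set $\Omega\subset Q^n$, and a function $\Psi(P)=\sum_i\chi(p_i)$ with $\chi:Q\to[0,1]$ $100$-Lipschitz, such that:*

*(a) $\mathcal H^*=\mathcal H_0+\Delta$, $U^n(\Omega)\ge e^{-Cn}$, and on $\Omega$ we have $\mathcal H=\mathcal H_0$ and $\Psi=0$;*

*(b) $\mathcal H\le\mathcal H_0-\Delta\Psi/n$ wherever $\Psi\le n/2$;*

*(c) $U^n\{\mathcal H>\mathcal H_0\}\le e^{Cn}k^{-n/12}$.*

Thus the points of $\Omega$ are local maxima, and every path from $\Omega$ to a better configuration loses at least $\Delta/2$. This matches Theorem 2.2.

*Proof.* *The graph.* Give each edge of the grid $\{1,\dots,k\}^d$ weight $1/2d$. In each of its $2d$ faces choose a perfect matching, and add $1/2d$ to the matched edges. The weights at each vertex now sum to one.

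Scale the grid by $5.7$ and divide each edge, of weight $w$, into three edges of length $1.9$ and weights $w,1-w,w$. The resulting graph is bipartite, with classes $V_0,V_1$. Its weights lie in $[1/2d,\,1-1/2d]$ and still sum to one at each vertex. Hence $|V_0|=|V_1|$ equals the total weight. We take this number as $n$.

*The density.* Let $Q$ be the cube containing the graph with margin $2$, and put $r=0.04$. On each edge place a *target*: a ball of radius $r$ centered at distance $0.94$ from the endpoint in $V_0$, hence $0.96$ from the endpoint in $V_1$. At each vertex of $V_1$ place a *bonus* ball of radius $r$.

Let $\omega\phi$ equal the edge weight on each target, $\gamma=c_0/k$ on each bonus ball, and zero elsewhere. The constant $c_0\le1$ is chosen below. Then
$$\mathcal H=r^d(n-u+\gamma\Phi),$$
where $u$ is the uncovered target weight and $\Phi$ is the sum of the covered fractions of the bonus balls. Put $\mathcal H_0=r^dn$ and $\Delta=r^d\gamma n$. Agents placed on $V_1$ cover everything, so $\mathcal H^*=\mathcal H_0+\Delta$.

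Centers of targets on disjoint edges are at least $2.84$ apart. A vertex is at distance at least $(1.9^2+0.94^2)^{1/2}>2.1$ from the target center of any edge not incident to it. Vertices of $V_1$ are at least $1.9\sqrt2$ apart. The graph has no triangles, so the targets met by a ball of radius $1.01$ have a common vertex. Such a ball meets at most one bonus ball. If it meets the one at $v$, all the targets it meets are incident to $v$.

Let $W$ be the set of points whose unit ball meets two targets with a common vertex in $V_0$, and set $\chi=\min\{1,100\operatorname{dist}(\cdot,W)\}$. By the preceding paragraph, $\chi(p)=1$ if the unit ball at $p$ meets a bonus ball, or two targets with a common vertex in $V_1$. In particular $\Phi\le\Psi$.

Let $\Omega$ consist of the configurations having one agent at distance less than $0.01$ from each vertex of $V_0$. There $u=\Psi=0$, and $U^n(\Omega)=n!\,(c/|Q|)^n\ge e^{-Cn}$. This proves (a).

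*The barrier.* Assign to agent $i$ a vertex $v_i$ incident to all the targets that its unit ball meets. Let $z_i\le1$ be the target weight that it covers. Then
$$\sum_i(1-z_i)\le u. \tag{6}$$
So at most $2du$ agents meet fewer than two targets. For all other agents, $\chi(p_i)=1_{V_1}(v_i)$.

Let $S=\{v_1,\dots,v_n\}$, and let $w_j$ be the weight of the edges with exactly $j$ endpoints in $S$. Summing the weights at the vertices of $S$ gives $|S|=n-w_0+w_2$, that is,
$$w_2+(n-|S|)=w_0\le u. \tag{7}$$
The boundary edges of $A=(S\cap V_1)\cup(V_0\setminus S)$ are exactly those with zero or two endpoints in $S$. There are at most $4du$ of them.

Join all pairs of vertices by paths that pass to a nearest grid vertex and then correct one coordinate at a time. Each edge is used at most $Ck^{d+1}$ times, so $|A|(2n-|A|)\le Ck^{d+1}u$. Also $|A|=2|S\cap V_1|+n-|S|$, which differs from $2\Psi$ by at most $Cu$, by (6) and (7). Therefore $\min\{\Psi,n-\Psi\}\le Cku$.

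This estimate does not involve $\gamma$. Choose $c_0$ so that it gives $u\ge2\gamma\min\{\Psi,n-\Psi\}$. Together with $\Phi\le\Psi$, this proves (b).

*The volume of the better configurations.* If $\mathcal H>\mathcal H_0$, then $\Psi>n/2$ and $u<\gamma n$. Put $\rho=k^{-1/(4d)}$.

Suppose $v_i\in V_1$ is not a corner of the grid. It then has two opposite targets, centered at $v_i\pm0.96e$ for a unit vector $e$. If $\|p_i-v_i\|\ge\rho$, one of these centers is at distance at least $(0.96^2+\rho^2)^{1/2}\ge0.96+\rho^2/3$ from $p_i$. That target protrudes from the agent's ball by at least $\rho^2/3$, so $1-z_i\ge c\rho^{2d}=ck^{-1/2}$.

By (6), this happens for at most $Cnk^{-1/2}$ agents. By (7), at most $2^d+u$ agents are assigned to corners. For large $k$, at least $n/3$ agents therefore lie within $\rho$ of $V_1$. This event has $U^n$-measure at most $2^n(C\rho^d)^{n/3}$, which proves (c). $\square$

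### 2.3. Improving exchanges

We next show that a configuration far from the optimum admits many small improving exchanges. Fix a $\theta$-regular problem and a number $\ell\ge\ell_0$, where $\ell_0\ge3$ is a large constant. Put
$$\beta=\ell\log\ell,\quad \lambda=\min\{\ell,L\},\quad m=\lceil L/\lambda\rceil^d,\quad K=\lfloor2\theta\lambda^d\rfloor+1,\quad \delta=C_1K/\ell .$$
The large constant $C_1$ will be fixed in Proposition 3.5. Until then, other constants do not depend on it. Note that $2n<mK\le CL^d$.

Cover $Q$ by $m$ disjoint axis-parallel cubes of side $\lambda$, and take the cells of scale $1/\beta$. For $\ell_0$ large there are at least $n$ cells. Fix $n$ *reference cells* whose union contains the points of a global maximizer.

Given $P\in Q^n$, list the following items: the centers of the empty reference cells, and all agents except the lowest-indexed one in each occupied reference cell. The list is neutral. Executing it leaves a point in every reference cell, so by (1) the resulting value is at least $\mathcal H^*-2dn/\beta$.

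Order the items by cube, and within a cube by first coordinate. Cut the list of each cube into consecutive *parcels* of $K$ items, followed by one shorter, possibly empty, parcel. There are at least $m$ and fewer than $2m$ parcels.

Call an ordered pair of parcels, not necessarily distinct, *good* if their union contains a neutral $J$ with $\mathcal H(P^J)\ge\mathcal H(P)+\delta$. Let $X(P)$ be the number of good pairs.

**Proposition 2.4.** *If $C_1$ is large enough, then for all $P\in Q^n$,*
$$\mathcal H^*-\mathcal H(P)\le \frac{2dn}{\beta}+6m\delta+\frac{3K^2\ell}{m}X(P).$$

*Proof.* Execute the whole list in order. Let $h_j\in[-1,1]$ be the change in $\mathcal H$ caused by item $j$, and write $h(J)=\sum_{j\in J}h_j$. It suffices to bound $\sum_\alpha h(\alpha)$, over all parcels $\alpha$, by the last two terms.

If $L\le\ell$, there is a single parcel $\alpha$. It is neutral and $h(\alpha)=\mathcal H(P^\alpha)-\mathcal H(P)$. Hence $h(\alpha)\le\delta+KX$, as required. From now on assume $\lambda=\ell$.

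A *run* is a set $I$ of consecutive items in one cube. It lies in a box with sides at most $\lambda$ whose interior contains no other item. If $I'$ is disjoint from $I$, then $I^+\cap I'^+$ lies within distance one of the boundary of this box. By (2), the effect of executing $I$ differs from $h(I)$ by at most $C\lambda^{d-1}$, whichever other items have already been executed. For $C_1$ large, it follows that
$$|\mathcal H(P^J)-\mathcal H(P)-h(J)|\le\delta\quad\text{if $J$ is a disjoint union of at most three runs}. \tag{8}$$

A neutral parcel with $h(\alpha)\ge2\delta$ makes every pair $(\alpha,\alpha')$ good. There are at most $X/m$ such parcels, and they contribute at most $KX/m$.

Now let $\alpha$ and $\alpha'$ have charges $s>0$ and $-s'<0$. Suppose $s\ge s'$, the other case being symmetric. Cut $\alpha$ where its running charge first reaches $1,\dots,s-1$. This gives $s$ runs of charge one. By averaging, some $s'$ cyclically consecutive runs have total $h$-value at least $(s'/s)h(\alpha)$. Together with $\alpha'$ they form a neutral union of at most three runs.

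If the pair is not good, (8) gives $(s'/s)h(\alpha)+h(\alpha')<2\delta$, and so
$$s'\big(h(\alpha)-2\delta\big)+s\big(h(\alpha')-2\delta\big)\le0 .$$
For a good pair the left side is at most $2K^2$. Let $M$ be the sum of the positive parcel charges. The negative ones sum to $-M$. Summing over all such pairs gives
$$M\sum_{\alpha\text{ charged}}\big(h(\alpha)-2\delta\big)\le2K^2X .$$
If $M\ge m/\ell$, the sum is at most $2K^2\ell X/m$. Otherwise there are at most $2m/\ell$ charged parcels, and their total $h$-value is at most $2mK/\ell\le2m\delta$. Since there are fewer than $2m$ parcels, the result follows. $\square$

## 3. A spatially-distributed algorithm with a global guarantee

### 3.1. The noisy gradient law

For a constant *noise level* $T>0$, let the agents obey
$$dp_i=\frac{\partial\mathcal H}{\partial p_i}(P)\,dt+\sqrt{2T}\,dW_i,\qquad\text{with normal reflection at }\partial Q, \tag{9}$$
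where the $W_i$ are independent Brownian motions. The drift of an agent depends only on the agents within distance two. In the planar setting of [1], it is spatially distributed over the $2$-limited Delaunay graph.

By (1), the drift is defined almost everywhere and bounded. We use the standard properties of reflecting diffusions in convex domains [20, 21]. By Girsanov's theorem, (9) has a weak solution, unique in law, with a density at positive times. Its semigroup $S_t$ is symmetric with respect to
$$d\mu=\mathcal Z^{-1}e^{\mathcal H/T}dU^n,\qquad \mathcal Z=\int e^{\mathcal H/T}dU^n,$$
and has Dirichlet form $T\int\|\nabla\psi\|^2d\mu$ on the Sobolev space $H^1$.

**Theorem 3.1.** *For $0<\epsilon\le1/2$ there is a noise level $T_\epsilon\asymp\epsilon/\log(1/\epsilon)$, depending only on $\epsilon,d,\theta$, with the following property. For every $\theta$-regular problem and every initial configuration,*
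$$\mathbb P\big\{\mathcal H(P(t))<\mathcal H^*-\epsilon L^d\big\}\le\epsilon^{L^d}\qquad\text{for each }t\ge L^2\exp\big(C\epsilon^{-d}\log(1/\epsilon)\big).$$

**Remark 3.2.** Suppose $n\asymp L^d$, $\int\phi\ge cL^d$, and $f(\rho)\ge c$ for a fixed $\rho>0$. This is the usual regime of a fixed environment and a sensing radius of order $n^{-1/d}$. Independent uniform agents come within $\rho$ of a given point with probability at least $1-e^{-n(\rho/L)^d}$, so $\mathcal H^*\asymp L^d$. The theorem then gives a $(1-O(\epsilon))$-optimal deployment in time $O_\epsilon(n^{2/d})$. If the noise is switched off afterwards, gradient ascent can only increase $\mathcal H$. •

### 3.2. A free energy inequality

Keep the notation of Section 2.3 and take $T=1/\beta$. Throughout, $\nu$ is a probability on $Q^n$ that is invariant under relabeling and has a bounded density $\psi^2$ with respect to $\mu$, where $\psi\ge0$. Define
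$$\mathcal D(\nu)=\sum_i\mathbb E_\nu \mathrm{KL}(\nu_i|\mu_i),\qquad \mathcal I(\nu)=\int\|\nabla\psi\|^2d\mu .$$
By (1), the log-density of $\mu_i$ has oscillation at most $\beta$. Thus (5) gives
$$\mathcal D(\nu)\le4e^\beta L^2\,\mathcal I(\nu). \tag{10}$$

The next lemma shows that good pairs are rare when $\mathcal D$ is small.

**Lemma 3.3.** *If $C_1\ge2d$, then*
$$\mathbb E_\nu X\le e^{CK\log\ell}\Big(m^2e^{-\beta\delta/2}+m\,e^{C\beta\lambda^{d-1}}\mathcal D(\nu)\Big).$$

*Proof.* Put $e_i=(\psi-\int\psi\,d\mu_i)^2$. For a non-negative function $\xi$ with $\mathbb E\xi^2=1$, Jensen's inequality gives $\mathbb E\,\xi^2\log\xi^2\ge-2\log\mathbb E\xi\ge\operatorname{Var}\xi$. Applying this conditionally,
$$\sum_i\int e_i\,d\mu\le\mathcal D(\nu). \tag{11}$$

*Paths.* For each $P$ and each good pair, choose a set $J$ witnessing goodness and order it by Lemma 2.1. There are finitely many options, so the choice can be made measurably. We obtain distinct agents $i_1,\dots,i_\kappa$ and distinct cells $c_1,\dots,c_\kappa$, empty in $P$, with $\kappa\le K$.

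Draw $y_j$ uniformly and independently in $c_j$. Let $Z_j$ be $P$ with agents $i_1,\dots,i_j$ moved to $y_1,\dots,y_j$. Using these points in place of the centers changes $\mathcal H$ by at most $dK/\beta\le\min\{\delta/2,\,C\lambda^{d-1}\}$. Hence
$$\mathcal H(Z_j)\ge\mathcal H(P)-C\lambda^{d-1},\qquad \mathcal H(Z_\kappa)\ge\mathcal H(P)+\delta/2 . \tag{12}$$
The function $\int\psi\,d\mu_{i_j}$ has the same value at $Z_{j-1}$ and $Z_j$. By Cauchy–Schwarz,
$$\psi(P)^2\le(2K+1)\Big[\psi(Z_\kappa)^2+\sum_{j=1}^{\kappa}\big(e_{i_j}(Z_{j-1})+e_{i_j}(Z_j)\big)\Big]. \tag{13}$$
Average (13) over $y$, sum over the good pairs, and integrate against $\mu$. The left side becomes $\mathbb E_\nu X$.

*Change of variables.* Fix cubes $b,b'$. A *partial move* $\sigma$ from $P$ is a sequence $(i_1,c_1),\dots,(i_j,c_j)$ with $0\le j\le K$. Its agents are distinct and lie in $b\cup b'$. Its cells are distinct, empty in $P$, and centered in $b\cup b'$. Let $Z$ be the resulting random configuration. We claim that, for all $F\ge0$,
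$$\int\sum_\sigma\mathbb E_y\big[F(Z)e^{\beta(\mathcal H(Z)-\mathcal H(P))}\big]\,d\mu(P)\le\Gamma\int F\,d\mu,\qquad\Gamma=e^{CK\log\ell}. \tag{14}$$

Fix the sequence of cells. For fixed labels, the map $(P,y)\mapsto(Z,p_{i_1},\dots,p_{i_j})$ permutes coordinates, so it preserves Lebesgue measure. Moreover $Z$ determines the labels, because $i_s$ is its only agent in $c_s$. The old positions range over a set of volume at most $(2\lambda^d)^j$, and every cell has volume at least $c\beta^{-d}$. This sequence of cells therefore contributes at most $(C\lambda\beta)^{dj}\int F\,d\mu$. There are at most $(C\lambda\beta)^{dj}$ sequences of length $j$, and $\lambda\beta\le\ell^3$. This proves (14).

*Multiplicities.* Let $N_b(Z)$ count the agents of $Z$ and the reference centers in $b$. Since $P$ and $Z$ differ in at most $K$ agents, $P$ has at most $r_b(Z)=2+N_b(Z)/K$ parcels in $b$. Also $\sum_br_b\le3m$.

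For the first term in (13), a given $(P,b,b',\sigma)$ arises from at most $r_br_{b'}$ pairs. Use (12) and (14) with $F=r_br_{b'}\psi^2$, and sum over $b,b'$. The total is at most $9m^2\Gamma e^{-\beta\delta/2}$.

Every other term has the form $e_i(Z)$, where $Z$ results from a partial move and agent $i$ is about to leave or has just arrived. Attach to this term an item of $P$: agent $i$ in the first case, and the center of its new cell in the second. In either case $(Z,i)$ determines the item, and hence its cube $b$.

The item belongs to exactly one parcel of $P$, which is a member of the good pair. If the other member lies in $b'$, there are at most $2r_{b'}$ possible pairs. In each of the two cases apply (12) and (14) with $F=2r_{b'}\sum e_i$, the sum running over those $i$ whose item lies in $b$. After summing over $b,b'$ and using (11), the total is at most $12m\Gamma e^{C\beta\lambda^{d-1}}\mathcal D(\nu)$. The factor $2K+1$ is absorbed in $e^{CK\log\ell}$. $\square$

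We also need two entropy bounds, proved in Appendix A.

**Lemma 3.4.** *We have $\mathrm{KL}(\nu|U^n)\le2\mathcal D(\nu)+CL^d\log\ell$. Moreover, for $0<\rho\le L$,*
$$\mathrm{KL}(\nu|\mu)\le16e^\beta\rho^2\,\mathcal I(\nu)+n\big(2\beta+d\log(2L/\rho)\big). \tag{15}$$

**Proposition 3.5.** *For every $\nu$ as above,*
$$\mathrm{KL}(\nu|\mu)+\beta\mathcal H^*-\log\mathcal Z\le L^2e^{C\ell^d\log\ell}\,\mathcal I(\nu)+CL^d\log\ell . \tag{16}$$

*Proof.* The left side equals $\mathrm{KL}(\nu|U^n)+\beta\,\mathbb E_\nu(\mathcal H^*-\mathcal H)$. Since $\beta\delta=C_1K\log\ell$, we can fix $C_1$ so large that Proposition 2.4 and Lemma 3.3 apply, and
$$3K^2\ell\,e^{CK\log\ell}e^{-\beta\delta/2}\le1/\ell .$$
Both $K\log\ell$ and $\beta\lambda^{d-1}$ are at most $C\ell^d\log\ell$, and $mK\le CL^d$. Those two results therefore give
$$\mathbb E_\nu(\mathcal H^*-\mathcal H)\le CL^d/\ell+e^{C\ell^d\log\ell}\,\mathcal D(\nu).$$
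Multiply by $\beta$, add the first bound of Lemma 3.4, and apply (10). $\square$

Since $\log\mathcal Z\le\beta\mathcal H^*$, (16) is a logarithmic Sobolev inequality with an additive defect. Appendix B derives the following consequence.

**Lemma 3.6.** *Let $g$ be a probability density with respect to $\mu$, invariant under relabeling. For $t\ge L^2e^{C\ell^d\log\ell}$,*
$$\|S_tg\|_{L^2(\mu)}\le e^{CL^d\log\ell}.$$

*Proof of Theorem 3.1.* Permute the initial labels uniformly at random. This does not change the law of $\mathcal H(P(t))$. At time one the configuration has a density, to which Lemma 3.6 applies.

Taking $\nu=\mu$ in (16) gives $\beta\mathcal H^*-\log\mathcal Z\le CL^d\log\ell$. Consequently
$$\mu\{\mathcal H<\mathcal H^*-\epsilon L^d\}\le\exp\big((C-\epsilon\ell)L^d\log\ell\big).$$
By Cauchy–Schwarz there is a constant $C_2$ such that, for $t\ge1+L^2e^{C\ell^d\log\ell}$,
$$\mathbb P\{\mathcal H(P(t))<\mathcal H^*-\epsilon L^d\}\le\exp\big((C_2-\epsilon\ell/2)L^d\log\ell\big).$$
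Choose $\ell=\max\{\ell_0,2C_2+2\}/\epsilon$ and $T_\epsilon=1/(\ell\log\ell)$. The right side is then at most $\ell^{-L^d}\le\epsilon^{L^d}$. $\square$

## 4. Lower bounds

In the example of Proposition 2.3, strong noise fails because the better configurations have too little volume. Weak noise fails because of the barrier. These two regimes cover all noise levels.

**Theorem 4.1.** *Take the problem of Proposition 2.3 with $k$ large, and start (9) uniformly in $\Omega$. For every $T>0$,*
$$\mathbb P\{\mathcal H(P(t))>\mathcal H^*-\Delta\}\le e^{-ck^d\log k}\qquad\text{for }t\le\exp\big(c\max\{k^d\log k,\ k^{d-1}/T\}\big).$$
*If $T\ge C/(k\log k)$, the bound holds for all $t$.*

*Proof.* Put $\beta=1/T$ and $E=\{\mathcal H>\mathcal H_0\}$. Let $g_t$ be the density of $P(t)$ with respect to $d\tilde\mu=e^{\beta(\mathcal H-\mathcal H_0)}dU^n$. By (a), $g_0\le e^{Cn}$. The semigroup preserves this bound.

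Suppose first that $\beta\Delta\le(n/24)\log k$. This includes all $T\ge C/(k\log k)$. By (a) and (c), for all $t$,
$$\mathbb P\{P(t)\in E\}\le e^{Cn+\beta\Delta}k^{-n/12}\le k^{-n/48}.$$

Suppose now that $\beta\Delta>(n/24)\log k$, so that $T\le1$. Let $\zeta=\min\{1,(4\Psi/n-1)_+\}$. It vanishes on $\Omega$ and, by (b), equals one on $E$. Its gradient is bounded by $C$ and supported in $\{n/4\le\Psi\le n/2\}$, where $\mathcal H\le\mathcal H_0-\Delta/4$.

Let $\mathcal E$ be the Dirichlet form relative to $\tilde\mu$. Then
$$\mathcal E(\zeta,\zeta)\le Ce^{-\beta\Delta/4},\qquad \int_0^\infty\mathcal E(g_s,g_s)\,ds\le\int g_0^2\,d\tilde\mu\le e^{Cn}.$$
By Cauchy–Schwarz,
$$\mathbb P\{P(t)\in E\}\le\mathbb E\,\zeta(P(t))=-\int_0^t\mathcal E(\zeta,g_s)\,ds\le\big(t\,e^{Cn-\beta\Delta/4}\big)^{1/2}.$$
For large $k$ we have $Cn\le\beta\Delta/16$. The right side is then at most $e^{-\beta\Delta/16}$ for $t\le e^{\beta\Delta/16}$. Finally, in this case $\beta\Delta\ge c\max\{k^d\log k,\,k^{d-1}/T\}$. $\square$

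Define the *time complexity* $\tau(\epsilon)$ as the infimum of the numbers $\tau$ with the following property. Each $\theta$-regular problem admits a constant noise level such that, from every initial configuration and at each $t\ge\tau L^2$,
$$\mathbb P\{\mathcal H(P(t))\ge\mathcal H^*-\epsilon L^d\}\ge1/2 .$$

**Corollary 4.2.** *For $d\ge2$ and $\theta\ge\theta_0(d)$,*
$$\log\tau(\epsilon)\asymp\epsilon^{-d}\log(1/\epsilon)\qquad\text{as }\epsilon\to0 .$$
*A noise level that does not depend on the problem and achieves this order must satisfy $T\asymp\epsilon/\log(1/\epsilon)$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take the largest even $k$ with $\Delta>\epsilon L^d$. Then $k\asymp1/\epsilon$, and success requires $\mathcal H>\mathcal H^*-\Delta$. Theorem 4.1 forces $T\le C/(k\log k)$ and
$$\log(\tau L^2)\ge c\max\{k^d\log k,\ k^{d-1}/T\}.$$
Since $L\asymp k$, both claims follow. $\square$

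The factor $L^2$ is needed even for a constant density.

**Proposition 4.3.** *Consider the area problem with $Q=[-k,k]^d$, $\phi=1/\omega$ and $n=k^d$, for an integer $k\ge12$. Start all agents in the unit ball. Then $\mathbb E\,\mathcal H(P(t))\le\mathcal H^*/2$ for $t\le cL^2/(1+T)$.*

*Proof.* A cubic packing gives $\mathcal H^*=n$. For $s\ge1$, the region covered by $sP$ lies in the $s$-fold dilate of the region covered by $P$. So $\mathcal H(sP)\le s^d\mathcal H(P)$, and hence $P\cdot\nabla\mathcal H\le dn$ almost everywhere.

Reflection does not increase $\|p_i\|$. Itô's formula therefore gives
$$\mathbb E\sum_i\|p_i(t)\|^2\le n\big(1+2d(1+T)t\big).$$
This is at most $nk^2/64$ when $t\le k^2/(256d(1+T))$. On average, at most $n/4$ agents then lie outside the ball of radius $k/4$, and each contributes at most one to $\mathcal H$. The agents inside it contribute at most $(k/4+1)^d\le n/4$ in total. $\square$

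## 5. Conclusions and future work

We have found the worst-case order of the depth of local maxima in limited-range coverage. For regular problems, we have also found the order of the exponent and of the best noise level for gradient ascent with constant noise.

Four questions are not settled here. (1) Can a cooling schedule reduce the exponent? Theorem 4.1 treats constant noise only. (2) Must the two factors in Theorem 3.1 multiply on very large domains? Our lower bounds use different examples. (3) Is the dependence on $\epsilon$ milder for a constant density? (4) Do the same bounds hold for a discrete-time implementation?

## Appendix A. Proof of Lemma 3.4

Use the cells of scale $1/\beta$. Let $N_c$ be the number of agents in cell $c$, and $M_i$ the number of other agents in the cell of $p_i$. Put
$$Y=\sum_cN_c\log N_c=\sum_i\log(1+M_i).$$
By (1), the gain from inserting an agent is non-negative everywhere, and at most $2d/\beta$ in an occupied cell. So $d\mu_i/dU\le e^{2d}$ on the cells occupied by other agents. It follows that $\mathbb E_{\mu_i}M_i\le e^{2d}n\omega\beta^{-d}/|Q|\le C$. Applying (3) to $\log(1+M_i)$, conditionally on the other agents, gives
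$$\mathbb E_\nu Y\le\mathcal D(\nu)+Cn .$$

By the chain rule, $\mathrm{KL}(\nu|U^n)$ is the relative entropy of the sequence of cells of $p_1,\dots,p_n$, plus the conditional relative entropy given that sequence.

By symmetry, a sequence of cells has $\nu$-probability at most $\prod_cN_c!/n!$. Its $U^n$-probability is at least $(2L\beta)^{-dn}$. The first part is thus at most
$$\mathbb E_\nu Y+n\log\frac{e(2L\beta)^d}{n}\le\mathbb E_\nu Y+dn\log(2\beta)+L^d .$$

Given the sequence, $U^n$ is a product measure, so (4) applies to the second part. Write a superscript $c$ for conditioning on a cell. As a function of $p_i$, $\beta\mathcal H$ oscillates by at most $2d$ on a cell. Hence $\mathrm{KL}(\nu_i^c|U^c)\le \mathrm{KL}(\nu_i^c|\mu_i^c)+2d$. The chain rule also gives $\sum_c\nu_i(c)\mathrm{KL}(\nu_i^c|\mu_i^c)\le \mathrm{KL}(\nu_i|\mu_i)$. The second part is therefore at most $\mathcal D(\nu)+2dn$, which proves the first claim.

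For (15), note that $0\le\mathcal H\le n$. By (4),
$$\mathrm{KL}(\nu|\mu)\le\beta n+\sum_i\mathbb E_\nu \mathrm{KL}(\nu_i|U).$$
With cells of scale $\rho$, the chain rule and (1) give
$$\mathrm{KL}(\nu_i|U)\le d\log(2L/\rho)+\beta+\sum_c\nu_i(c)\,\mathrm{KL}(\nu_i^c|\mu_i^c).$$
Apply (5) on each cell, whose diameter is at most $2\rho$, take expectations, and sum over $i$. $\square$

## Appendix B. Proof of Lemma 3.6

We follow Gross's method [17], with a varying inequality as in [18]. By approximation in $L^1$ and Fatou's lemma, we may assume that $g$ is bounded above and away from zero.

Let $g_t=S_tg$, and let $q=q(t)$ increase from $q(0)=1$. Let $\tilde\nu_t$ be the probability whose $\mu$-density is proportional to $g_t^q$. It is invariant under relabeling, and differentiation gives
$$\frac d{dt}\log\|g_t\|_q=\frac{\dot q}{q^2}\mathrm{KL}(\tilde\nu_t|\mu)-\frac{4(q-1)}{\beta q^2}\,\mathcal I(\tilde\nu_t).$$
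If $\mathrm{KL}\le a\mathcal I+b$ with $b\ge0$, and $\dot q=4(q-1)/(\beta a)$, this derivative is at most $b\dot q$.

While $q-1\le1/\beta$, use (15) with $\rho^2=\beta L^2(q-1)$. Then $\dot q=1/(4\beta^2e^\beta L^2)$, so this stage lasts $4\beta e^\beta L^2$. During it, $\log\|g_t\|_q$ grows from zero by at most
$$n\int_0^{1/\beta}\Big(2\beta+d\log\frac2{\sqrt{\beta x}}\Big)dx\le Cn .$$

From then until $q=2$, use (16), with $a=L^2e^{C\ell^d\log\ell}$ and $b=CL^d\log\ell$. This stage lasts $(\beta a/4)\log\beta$ and adds at most $b$. The total time is at most $L^2e^{C\ell^d\log\ell}$, and $\|g_t\|_2$ does not increase afterwards. $\square$
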